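\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sat}{sat}

\title[A Sixth-Order Barrier for Sample-and-Hold Lagrangian Dynamics]{Sample-and-Hold Lagrangian Dynamics without Augmentation: A Sharp Sixth-Order Barrier to Dwell-Time Stabilization in Single-Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sarafraz and Tavazoei proposed to relax the graph assumption of their event-triggered optimization algorithm by replacing the augmented Lagrangian with the regular one. We study what the resulting sample-and-hold dynamics can achieve under arbitrary asynchronous broadcast schedules. Suppose that at least two agents share one resource, and that their costs have curvature of exact order $|y_i-y_i^\star|^{p-2}$, with $p>2$. Then the saddle point can be locally asymptotically stabilized with a positive dwell time if and only if $p<6$. For $p<6$, small dwell time $\tau$ and sufficiently small initial error $\eps$, the optimal worst-case excursion has order $\tau^{1/4}\eps^{(6-p)/4}$. For $p\ge6$, periodic sampling is optimal in this measure up to a constant factor. For general equality constraints, stabilization is impossible when $p\ge8$. The lower bounds hold for every triggering rule with a bounded broadcast rate. The stabilizing schedules are computed centrally from the problem data.
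\end{abstract}

\maketitle

\section{Introduction}

Networked optimization algorithms are often designed in continuous time and then implemented by letting every agent hold the values that were last broadcast. A triggering mechanism decides when these values are renewed. Since a channel carries a bounded number of messages per unit time, the mechanism is expected to have a positive dwell time. When one mechanism fails to combine this property with stability, it is natural to look for a better one, but it is rarely known whether a better one exists.

This question takes a concrete form in the work of Sarafraz and Tavazoei \cite{ST}, where uncertain agents track an event-triggered augmented Lagrangian flow. Because of the augmentation, any two agents that appear in a common constraint are required to be neighbors. For a single shared resource, this means a complete graph. In \cite[Remark~3.3]{ST}, the authors suggest relaxing this requirement by using the regular Lagrangian. They expect slower convergence and leave the idea for future work. In continuous time, the regular flow does converge for all the strictly convex costs admitted by their problem statement. We show that after sampling, stability itself can be lost under every triggering mechanism with a dwell time, and we find the order of flatness at which this happens for a single resource.

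\subsection{Literature Review}

Saddle-point flows go back to Arrow, Hurwicz and Uzawa \cite{AHU}. Cherukuri, Mallada, Low and Cort\'es \cite{CMLC} gave a synchronous self-triggered implementation with a dwell time for strongly convex costs. The asynchronous implementations in \cite{RC} and \cite[Theorem~3.4]{ST} use both augmentation and strong convexity. For general nonlinear systems, Proskurnikov and Mazo \cite{PM} obtain a dwell time under an angle condition which excludes the weakly damped oscillations considered here. The survey \cite{NGC} points out the lack of guarantees that quantify the benefit of event triggering over periodic sampling.

On the negative side, Borgers and Heemels \cite{BH} exclude a positive minimum inter-event time for particular classes of triggers. Baloul et al.\ \cite[Section~5.2]{BBELL} recently obtained an obstruction that is independent of the triggering rule. It concerns a single event sequence and an infinite-dimensional system with an unbounded generator. For saddle-point problems, it is well known that Euler steps cannot decrease a convex conserved energy \cite{FVP}. Shugart and Altschuler \cite{SA} show that nonnegative step sizes cannot make gradient descent-ascent converge on bilinear problems, and they restore convergence by desynchronizing the two variables with negative steps.

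\subsection{Statement of Contributions}

The obstructions in \cite{FVP,SA} concern flows without dissipation and updates based on current values. Here the flow is asymptotically stable, and each agent may keep an old value for as long as it likes. Old values turn out to be useful, so a lower bound has to account for every way of exploiting them. Our contributions are the following.

\begin{itemize}
\item \textbf{A lower bound for all asynchronous schedules:} We prove an inequality relating the broadcast rate, the flatness of the costs and the size of the transient (Theorem~\ref{thm.lower}). It rules out Lyapunov stability at any bounded rate for costs that are flat of order $p\ge6$ under one constraint, and of order $p\ge8$ under any number of constraints. Broadcasts of the multipliers may be left out of the count.

\item \textbf{Matching schedules for single-resource allocation:} For $n\ge2$ agents and costs of exact order $2<p<6$, we construct locally stabilizing schedules with a dwell time, although no synchronous ones exist (Theorem~\ref{thm.upper}). Their excursion matches the lower bound in both the initial error and the dwell time (Corollary~\ref{cor.main}). They use full knowledge of the problem, and their purpose is to show that the lower bound is sharp.
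\end{itemize}

To our knowledge, neither result has appeared before. The proofs use two classical devices, a Chetaev-type instability argument and send-on-delta sampling \cite{Mis}.

\subsection{Notations and Definitions}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The all-ones vector is $\one$, and $\mathbf e_i$ is the $i$th unit vector. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. As in \cite{ST}, each primal variable belongs to a \emph{real} agent and each multiplier to a \emph{virtual} agent.

\begin{Def}[Schedules]
A schedule assigns to each agent a locally finite set of broadcast times in $[0,\infty)$ that contains $0$. It is synchronous if these sets coincide. It has dwell time $\tau$ if any two broadcasts of the same agent are at least $\tau$ apart. It has rate $\Lambda$ if the real agents together make at most $\Lambda$ broadcasts in every interval $[t,t+1]$.
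\end{Def}

With $n$ real agents, dwell time $\tau\le1$ implies rate $2n/\tau$. To \emph{synchronize} means to let all agents broadcast, and to \emph{hold} means to let none broadcast.

\subsection{Organization}

Section~\ref{sec.problem} sets up the model, and Section~\ref{sec.main} contains the lower and upper bounds. Section~\ref{sec.examples} applies them to explicit allocation problems, and Section~\ref{sec.conclusion} lists open questions. Three lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec.problem}

Consider the problem
\begin{equation}\label{eq.problem}
\min_{y\in\R^n}\ \sum_{i=1}^n f_i(y_i)\qquad\text{s.t.}\qquad Cy=d,\qquad C\in\R^{m\times n},\quad m\ge1.
\end{equation}
The next assumption is \cite[Assumption~2.2]{ST} without its conditions on the information available to the agents. It is in force throughout.

\begin{As}[Assumptions on the optimization problem]\label{as.basic}
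Each $f_i$ is strictly convex and twice continuously differentiable, with $f_i''\le\bar M$. The matrix $C$ has full row rank and $\|C\|=1$. Problem \eqref{eq.problem} has a solution $y^\star$, with multiplier $\mu^\star$.
\end{As}

From now on, $y$ and $\mu$ denote deviations from $y^\star$ and $\mu^\star$. We put $z=(y,\mu)$ and
\[
\phi_i(u)=f_i'(y_i^\star+u)-f_i'(y_i^\star),\qquad \phi(y)=(\phi_1(y_1),\dots,\phi_n(y_n))^\top.
\]
Let $\tilde z=(\tilde y,\tilde\mu)$ be the right-continuous vector of last broadcast values. The sample-and-hold implementation of the flow proposed in \cite[Remark~3.3]{ST} is
\begin{equation}\label{eq.dyn}
\dot y=-\phi(\tilde y)-C^\top\tilde\mu,\qquad \dot\mu=C\tilde y .
\end{equation}
The augmented dynamics of \cite{ST} have the additional term $-C^\top C\tilde y$ in the first equation. By strict convexity and the rank condition, both vector fields vanish only at the origin.

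\begin{As}[Assumptions on the order of flatness]\label{as.flat}
There are constants $p\ge2$, $K>0$ and $\kappa\ge1$ such that, for every $i$,
\begin{enumerate}
\item (Flatness of order $p$) $\phi_i'(u)\le K|u|^{p-2}$ for all $u$;
\item (Exact order $p$) $\phi_i'(u)\ge K|u|^{p-2}/\kappa$ for $|u|\le1$.
\end{enumerate}
\end{As}

The lower bound uses only part (1). With $\omega=n^{1-p/2}/(\kappa(p-1))\le1$, the two parts give, respectively,
\begin{equation}\label{eq.phi}
\|\phi(y)\|\le K\|y\|^{p-1}\ \ \text{for all }y,\qquad
y^\top\phi(y)\ge\omega K\|y\|^p\ \ \text{for }\|y\|\le1 .
\end{equation}
By \emph{single-resource allocation} we mean the case $n\ge2$, $C=\one^\top/\sqrt n$. This is the constraint of the economic dispatch problem in \cite[Section~4.2]{ST}.

\begin{Prob}\label{problem}
Determine the optimal worst-case excursion of \eqref{eq.dyn},
\[
\mathcal E(\eps,\tau)=\sup_{\|z(0)\|\le\eps}\ \ \inf_{\text{schedules with dwell time }\tau}\ \ \sup_{t\ge0}\|z(t)\|.
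\]
Decide also whether \eqref{eq.dyn} is dwell-time stabilizable. This means that, for some $\tau>0$, every initial state near the origin can be given a schedule with dwell time $\tau$, in such a way that $z(t)\to0$ as $t\to\infty$ and $\sup_t\|z(t)\|\to0$ as $z(0)\to0$.
\end{Prob}

Every non-Zeno execution of a triggering mechanism produces a schedule. A lower bound for Problem~\ref{problem} therefore applies to static, dynamic, centralized and randomized mechanisms alike.

\section{Main Results}\label{sec.main}

We first record what synchronous communication achieves. We then prove the lower bound and construct schedules that attain it. Throughout, $P$ is the orthogonal projector onto $\ker C$, and $s=Py$. Along \eqref{eq.dyn}, $\dot s=-P\phi(\tilde y)$.

\subsection{Optimization with synchronous communications}

Flatness causes no instability in the augmented dynamics. Their periodic implementation is an instance of the method of Condat and V\~u \cite{Con,Vu}, so the next lemma is known. The Appendix includes a short proof.

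\begin{Lem}[Periodic sampling with augmentation]\label{lem.aug}
Let $\tau\le1/2$ and $\tau(\bar M+1)<2$. Under synchronous sampling with period $\tau$, every trajectory of the augmented dynamics converges to $0$ and satisfies $\|z(t)\|\le\sqrt3\,\|z(0)\|$.
\end{Lem}

Without augmentation, periodic sampling keeps the state in a ball whose radius depends on the period.

\begin{Lem}[Periodic sampling without augmentation]\label{lem.periodic}
Consider single-resource allocation under Assumption~\ref{as.flat}, with $p>2$. There are $c,c'>0$, depending only on $n,p,\kappa$, such that the following holds for $\tau\le c\min\{1,K\}$. If $\|z(0)\|\le(\tau/K)^{1/(p-2)}$, then synchronous sampling of \eqref{eq.dyn} with period $\tau$ gives $\sup_t\|z(t)\|\le c'(\tau/K)^{1/(p-2)}$.
\end{Lem}

\begin{Rem}[Synchronous schedules cannot stabilize]\label{rem.sync}
For $p>2$, the usual Euler estimate excludes all synchronous schedules with a dwell time $\tau$. Put $\zeta=(y-s,\mu)$, and let $\sigma$ be the least singular value of $C$. Over a step of length $t\ge\tau$, the quantity $\|\zeta\|-\|s\|$ increases by at least
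\[
\big(\sqrt{1+\sigma^2t^2}-1\big)\|\zeta\|-2t\|\phi(y)\|.
\]
If $\|s\|<\|\zeta\|$ and $z$ is small, this is at least a fixed positive multiple of $\|\zeta\|$. Hence the state leaves a fixed ball. It also does so if the broadcasts stop.
\end{Rem}

\subsection{A lower bound for arbitrary event-triggered communications}

Let $e=z-\tilde z$, and define
\[
W=\tfrac12\|z\|^2-\tfrac12\|e\|^2-\|s\|^2,\qquad
\ell=(y-s)^\top\tilde y+\mu^\top\tilde\mu .
\]
The function $W$ is an energy that no broadcast can decrease. The function $\ell$ plays the role of an angular momentum.

\begin{Lem}[Energy balance]\label{lem.energy}
A broadcast that changes a held value by $\delta$ increases $W$ by $\delta^2/2$. Between broadcasts, $\dot W=-(\tilde y-2s)^\top\phi(\tilde y)$. At all times,
\begin{equation}\label{eq.ell}
\ell=W+\tfrac12\|\tilde y-s\|^2+\tfrac12\|s\|^2+\tfrac12\|\tilde\mu\|^2 .
\end{equation}
\end{Lem}

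\begin{proof}
A broadcast resets one entry of $e$ from $\delta$ to $0$ and does not change $z$. Between broadcasts $\dot e=\dot z$, so
\[
\dot W=\tilde z^\top\dot z-2s^\top\dot s=-\tilde y^\top\phi(\tilde y)+2s^\top\phi(\tilde y).
\]
Finally, $W=z^\top\tilde z-\frac12\|\tilde z\|^2-\|s\|^2$ and $z^\top\tilde z=\ell+s^\top\tilde y$, which gives \eqref{eq.ell}.
\end{proof}

While $W$ is positive, \eqref{eq.ell} forces the state to keep moving. To remain bounded it must turn, and turning at a bounded broadcast rate adds energy. The next theorem compares this gain with the dissipation.

\begin{Thm}[Lower bound for every schedule]\label{thm.lower}
Let Assumption~\ref{as.flat}(1) hold. Put $p_*=6$ if $m=1$, and $p_*=8$ otherwise. There is $c>0$, depending only on $C$ and $p$, with the following property. Suppose that $\|y(0)\|=\eps>0$ and $\|Py(0)\|\le\eps/2$, with $\mu(0)$ arbitrary. For every schedule of rate $\Lambda$ under which \eqref{eq.dyn} is bounded, the numbers $Y=\sup_t\|y(t)\|$ and $Z=\sup_t\|z(t)\|$ satisfy
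\begin{equation}\label{eq.lower}
K\Lambda\,Y^{p_*-4}Z^2\,\max\{\eps^{p-p_*},\,Y^{p-p_*}\}\ \ge\ c .
\end{equation}
In particular, if $p\ge p_*$, then $Z\ge(c/(K\Lambda))^{1/(p-2)}$, however small $\eps$ is.
\end{Thm}

\begin{proof}
Implied constants depend only on $C$ and $p$. We choose a large constant $A\ge1$, then a small constant $\eta$, and then $c$. Assume that \eqref{eq.lower} fails.

We have $W(0)\ge\eps^2/4$. Let $t_0$ be any time with $W(t_0)\ge\eps^2/4$, and set
\[
\rho^2=\eps^2+\|\tilde y(t_0)-s(t_0)\|^2+\|s(t_0)\|^2,\qquad
\beta=\frac{\rho^2}{Y},\qquad \beta'=\frac{\rho^2}{Z}\le\beta,
\]
\[
T=\frac{AYZ}{\rho^2},\qquad
q=\frac{\eta^2\rho^2}{\Lambda T}\Big(\frac{\rho}{Y}\Big)^{p_*-6}.
\]
Since $|\tilde y_i|\le Y$, we have $\eps\le\rho=O(Y)$. Thus $T\ge1$ for large $A$, and $q=O(\eta^2\rho^2)$ because $\Lambda\ge1$. For small $c$, the failure of \eqref{eq.lower} gives
\begin{equation}\label{eq.loss}
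\frac{K\rho^pT}{q}=\frac{A^2}{\eta^2}\,K\Lambda\,Y^{p_*-4}Z^2\rho^{p-p_*}\le\eta .
\end{equation}

Let $Q(t)$ be the sum of the squared jumps of all held values in $(t_0,t]$. Let $t_1$ be the first time at which $Q\ge q$, or $t_0+T$ if that is earlier. Put $I=[t_0,t_1)$. The real agents make at most $2\Lambda T$ broadcasts in $I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.frozen}
\|\tilde y(t)-\tilde y(t_0)\|\le\sqrt{2\Lambda Tq}=O(\eta\rho),\qquad t\in I .
\end{equation}
Hence $\|\tilde y\|\le2\rho$ on $I$. By \eqref{eq.phi} and \eqref{eq.loss},
\begin{equation}\label{eq.smallphi}
\|\phi(\tilde y)\|=O(K\rho^{p-1})=O(\eta\rho/T)=O(\eta\beta')\qquad\text{on }I,
\end{equation}
so $s$ changes by $O(\eta\rho)$ on $I$. Lemma~\ref{lem.energy} and \eqref{eq.loss} now yield
\begin{equation}\label{eq.gain}
W(t)\ge W(t_0)+\tfrac12Q(t)-O(\eta q),\qquad t_0\le t\le t_1 .
\end{equation}
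Substituting these estimates in \eqref{eq.ell}, we obtain
\begin{equation}\label{eq.ellbig}
\ell\ge\rho^2/4-O(\eta\rho^2)\ge\rho^2/5\qquad\text{on }I .
\end{equation}
We claim that $t_1<t_0+T$. Suppose instead that $I$ has length $T$.

\emph{The case $p_*=8$.} Here the bound in \eqref{eq.frozen} equals $\sqrt2\,\eta\beta$. The average of $C\tilde y=\dot\mu$ over $I$ has norm at most $2Z/T=2\beta/A$. Therefore $\|C\tilde y\|=O((\eta+1/A)\beta)$ on $I$. With $G=(CC^\top)^{-1}$, it follows that
\[
(y-s)^\top\tilde y=(Cy)^\top G\,C\tilde y=O\big((\eta+1/A)\rho^2\big).
\]
By \eqref{eq.smallphi} and \eqref{eq.ellbig}, the function $V=\mu^\top GCy$ satisfies
\[
\dot V=2(y-s)^\top\tilde y-\ell-\mu^\top GC\phi(\tilde y)\le-\rho^2/10 .
\]
So $V$ decreases by at least $AYZ/10$ on $I$. For large $A$, this contradicts $|V|\le\|G\|YZ$.

\emph{The case $p_*=6$.} Now $C=(C_1,\dots,C_n)$ is a unit row vector, and
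\[
\ell=(Cy)(C\tilde y)+\mu\tilde\mu,\qquad \Lambda q=\eta^2\beta\beta'/A .
\]
In particular, every jump of $C\tilde y$ after $t_0$ in $I$ has size at most $\sqrt q\le\eta\beta$.

There is a time $t'\in[t_0,t_0+T/2]$ with $|C\tilde y(t')|\le\beta/20$. Otherwise $\dot\mu=C\tilde y$ could not change sign on this interval, and $\mu$ would move by at least $\beta T/40=AZ/40>2Z$.

Let $t''$ be the first time in $(t',t_1)$ with $|C\tilde y|>\beta/10$, and let $t''=t_1$ if there is none. On $[t',t'')$, inequality \eqref{eq.ellbig} gives $\mu\tilde\mu\ge\rho^2/10$. The continuous function $\mu$ therefore keeps its sign. So does $\tilde\mu$, and $|\tilde\mu|\ge\beta'/10$. By \eqref{eq.smallphi}, every $y_i$ with $C_i\ne0$ is monotone on $[t',t'']$, with speed at least $v_i=|C_i|\beta'/20$.

Suppose that $t''<t_1$, and fix such an $i$. The first jump of $\tilde y_i$ in $(t',t'']$, if there is one, has size at most $\eta\beta$. Let $D$ be the sum of the sizes of its remaining jumps in this interval. By monotonicity, these jumps occur within a time span of length at most $D/v_i$, so there are at most $\Lambda(1+D/v_i)$ of them. The Cauchy--Schwarz inequality gives $D^2\le\Lambda q(1+D/v_i)$, and hence
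\[
D\le\sqrt{\Lambda q}+\Lambda q/v_i=O(\eta\beta).
\]
Summing over $i$, we find $|C\tilde y(t'')|\le\beta/20+O(\eta\beta)\le\beta/10$, contrary to the definition of $t''$.

Thus $t''=t_1$. Each $y_i$ with $C_i\ne0$ then moves by at least $v_iT/2=|C_i|AY/40>2Y$, which is again a contradiction.

This proves the claim, so $Q(t_1)\ge q$. By \eqref{eq.gain}, $W(t_1)\ge W(t_0)+q/4$, and the argument can be repeated from $t_1$. Since $\rho\ge\eps$, the increments $q/4$ have a common positive lower bound. Hence $W$ is unbounded, contradicting $W\le Z^2/2$. This proves \eqref{eq.lower}. The last assertion follows from $\eps\le Y\le Z$.
\end{proof}

\begin{Rem}[Effect on the allocations]
In \cite{ST}, the physical agents track $y$, so one might hope to confine the transient to the multipliers. For $p\ge p_*$, however, \eqref{eq.lower} reads $K\Lambda Y^{p-4}Z^2\ge c$. Any fixed bound on the multipliers therefore forces a primal excursion bounded below independently of $\eps$.
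\end{Rem}

\subsection{Stabilization by asynchronous communications}\label{subsec.upper}

In this subsection we consider single-resource allocation under Assumption~\ref{as.flat}, with $0<\tau\le1/4$. Put $r=\one^\top y/n$, $\nu=\mu/\sqrt n$ and $\bar\phi=\one^\top\phi/n$. Then $y=s+r\one$, and \eqref{eq.dyn} gives
\begin{equation}\label{eq.avg}
\dot y_i=-\tilde\nu-\phi_i(\tilde y_i),\qquad
\dot r=-\tilde\nu-\bar\phi(\tilde y),\qquad
\dot\nu=\tilde r,
\end{equation}
where $\tilde r=\one^\top\tilde y/n$. Define
\[
R(\eps)=\max\big\{\eps,\ (\tau/K)^{1/4}\eps^{(6-p)/4}\big\}.
\]
The main step is to remove an oscillation of $(r,\nu)$ while displacing $s$ by a comparable amount.

\begin{Lem}[Removing an oscillation]\label{lem.steer}
There is $B\ge1$, depending only on $n$, such that for every $L\ge1$ there are $c_L,c_L'>0$, depending only on $n,p,\kappa,L$, with the following property. Consider a synchronized state with
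\[
0<\rho:=\sqrt{r^2+\nu^2}\le c_L,\qquad K\rho^{p-2}\le c_L,\qquad \|s\|\le L\rho,
\]
and let $|\xi|\le\rho$. Then a finite schedule with dwell time $\tau$ leads to a synchronized state with $r=0$ and $\nu+\bar\phi(y)=\xi$. It changes $s$ by at most $B\rho$ and keeps $\|z\|\le c'_LR(\rho)$.
\end{Lem}

The proof is given in the Appendix. It uses units in which $\rho=1$, the local curvature $h=K\rho^{p-2}$, and a small parameter $b$. It consists of three claims.

\emph{Claim 1.} Agents $2,\dots,n$ can be left holding the entries of a zero-sum vector $w$ with $\|w\|\ge1/2$, while $\nu$ is brought to order $1/b$ with $\tilde\nu=b$.

\emph{Claim 2.} Agent $1$ and the virtual agent can keep $(r,\nu)$ on a loop of size $O(1/b)$ until the drift of $s$ has made $|w_2-s_2|$ equal to a large constant.

\emph{Claim 3.} One well-timed broadcast of agent $2$ then sends $(r,\nu)$ to the target.

These claims explain the exponent. One loop takes time of order $b^{-2}$, and its broadcasts add energy of order $\tau b^2$. The drift needs time of order $1/h$. The total added energy is thus of order $\tau b^4/h$, which is small when $1/b$ is a large multiple of $(\tau/h)^{1/4}$.

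\begin{Thm}[Stabilization below order six]\label{thm.upper}
Consider single-resource allocation under Assumption~\ref{as.flat}, with $2\le p<6$. There are $c,c'>0$, depending only on $n,p,\kappa$, such that the following holds for $0<\tau\le1/4$. If $\|z(0)\|\le\eps\le c$ and $K\eps^{p-2}\le c$, then some schedule with dwell time $\tau$ gives
\[
z(t)\to0,\qquad \sup_t\|z(t)\|\le c'R(\eps).
\]
\end{Thm}

\begin{proof}
Implied constants depend only on $n,p,\kappa$. Put $\theta=\omega2^{-p-2}$ and $\eta=\theta/(2B)$. Say that a synchronized state has \emph{level} $\delta$ if
\[
r=0,\qquad \|s\|\le\delta,\qquad \nu+\bar\phi(y)=\eta K\delta^{p-1}.
\]

\emph{Initialization.} Since $R$ is increasing and the origin is an equilibrium, we may assume $\|z(0)\|=\eps>0$. We first reach a synchronized state with $\|(r,\nu)\|\asymp\eps$ and $\|s\|=O(\eps)$. If $\|(r,\nu)\|\ge\eps/(2n)$, the initial state is of this kind.

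Otherwise, hold until one of the errors $|y_i-\tilde y_i|$, $|\nu-\tilde\nu|$ first equals $\eps$. This takes finite time because the velocity is nonzero. It takes at least time $1/2$ because each speed is at most $2\eps$. Let one agent with error $\eps$ broadcast alone. Then $\|(\tilde r,\tilde\nu)\|\ge\eps/(2n)$ and $\|(r,\nu)\|\le2\eps$, and all held values are $O(\eps)$. For small $c$, the point $(r,\nu)$ now moves along a line with speed at least $\eps/(4n)$. Holding for time $12n$ and synchronizing gives the required state.

Lemma~\ref{lem.steer} then leads to a state of level $\delta_0\asymp\eps$, with excursion $O(R(\eps))$.

\emph{Iteration.} Consider a state of level $\delta\le\delta_0$, and put $h=K\delta^{p-2}$. Hold for time $1/h\ge1$ and synchronize. Since $0\le\phi_i(u)/u\le h$ for $0<|u|\le\delta$, we have $\|\phi(s)\|^2\le h\,s^\top\phi(s)$. By \eqref{eq.phi}, the new value $s^+=s-P\phi(s)/h$ satisfies
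\[
\|s^+\|^2\le\|s\|^2-s^\top\phi(s)/h\le\|s\|^2-\omega\delta^{2-p}\|s\|^p .
\]
Treating the cases $\|s\|\le\delta/2$ and $\|s\|>\delta/2$ separately, we get $\|s^+\|\le(1-2\theta)\delta$.

By \eqref{eq.avg}, $r^+=-\eta\delta$. The value of $\nu$ is unchanged, and $|\nu|\le2h\delta\le\eta\delta$ for small $c$. Thus $\rho=\|(r^+,\nu)\|$ lies in $[\eta\delta,2\eta\delta]$. Apply Lemma~\ref{lem.steer} with $L=1/\eta$ and $\xi=\eta K((1-\theta)\delta)^{p-1}\le\rho$. Since $B\rho\le\theta\delta$, the result is a state of level $(1-\theta)\delta$. During the whole cycle, $\|z\|=O(R(\delta))$.

Each cycle lasts at least one time unit, so repeating it defines a schedule on $[0,\infty)$ with dwell time $\tau$. The excursion in the $j$th cycle is $O(R((1-\theta)^j\delta_0))$. This is $O(R(\eps))$, and it tends to zero because $p<6$.
\end{proof}

The preceding results combine to answer Problem~\ref{problem}.

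\begin{Cor}[The sixth-order barrier]\label{cor.main}
Consider single-resource allocation under Assumption~\ref{as.flat}. The following statements hold, with $c>0$ and the implied constants depending only on $n,p,\kappa$.
\begin{enumerate}
\item If $2\le p<6$, $\tau\le1/4$, $\eps\le c$ and $K\eps^{p-2}\le c$, then
\[
\mathcal E(\eps,\tau)\asymp\max\big\{\eps,\ (\tau/K)^{1/4}\eps^{(6-p)/4}\big\}.
\]
\item If $p\ge6$, $\tau\le c\min\{1,K\}$ and $0<K\eps^{p-2}\le\tau$, then
\[
\mathcal E(\eps,\tau)\asymp(\tau/K)^{1/(p-2)},
\]
and periodic sampling attains this order.
\item For $p>2$, system \eqref{eq.dyn} is dwell-time stabilizable if and only if $p<6$.
\end{enumerate}
\end{Cor}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm.lower} with $y(0)=\eps C^\top$, $\mu(0)=0$ and $\Lambda=2n/\tau$, and use $\eps\le Y\le Z$. The upper bounds are Theorem~\ref{thm.upper} and Lemma~\ref{lem.periodic}. For $2<p<6$, the hypotheses of Theorem~\ref{thm.upper} hold for all small $\eps$, and $R(\eps)\to0$. For $p\ge6$, the last assertion of Theorem~\ref{thm.lower} excludes stability for every dwell time. This proves (3).
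\end{proof}

\section{Application in Resource Allocation and Examples}\label{sec.examples}

In the examples, $n\ge2$ generators are subject to the balance constraint $\sum_iy_i=0$. Their costs satisfy $f_i(0)=f_i'(0)=0$, so $y^\star=0$ and $\mu^\star=0$. Each example meets Assumption~\ref{as.basic} with $\bar M\le1$. By Lemma~\ref{lem.aug}, the augmented dynamics sampled with period $1/2$ converge from every initial state, with overshoot factor at most $\sqrt3$.

\subsection{Case I}

The first example shows that the relaxation proposed in \cite{ST} cannot cover the whole class of costs in that paper's problem statement, if a dwell time is required.

\begin{Ex}
Let $f_i''(u)=\min\{u^4,1\}$, so that $f_i(u)=u^6/30$ near the optimum. The regular flow is globally asymptotically stable in continuous time. Nevertheless, start \eqref{eq.dyn} from any equal, nonzero allocations. By Theorem~\ref{thm.lower}, every schedule of rate $\Lambda$ lets the state reach distance at least $c\Lambda^{-1/4}$ from the saddle point, where $c>0$ depends only on $n$. This already happens with two generators.
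\end{Ex}

\subsection{Case II}

Below order six, stabilization is possible, and the cost of removing the augmentation appears as overshoot.

\begin{Ex}
Let $f_i''(u)=\min\{u^2,1\}$, so that the costs are quartic near the optimum. By Remark~\ref{rem.sync}, no synchronous mechanism with a dwell time is stabilizing. By Theorem~\ref{thm.upper}, asynchronous schedules with dwell time $1/4$ are locally stabilizing. For this dwell time, the optimal excursion has order $\sqrt\eps$. Thus no mechanism achieves a bound that is linear in the initial error.
\end{Ex}

\begin{Ex}
Let $f_i(u)=hu^2/2$ with $h$ small. These costs also satisfy the strong convexity hypothesis of \cite[Theorems~3.2 and~3.4]{ST}. For $h\le\tau\le1/4$, the optimal overshoot factor $\mathcal E(\eps,\tau)/\eps$ has order $(\tau/h)^{1/4}$. Here the overshoot can be avoided by multiplying the costs by a large constant. In the two previous examples, such a rescaling changes only $K$ and leaves the obstructions in place.
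\end{Ex}

\section{Conclusion}\label{sec.conclusion}

We have bounded what any choice of broadcast times can achieve for the sample-and-hold flow \eqref{eq.dyn}. In single-resource allocation with costs of exact order $p>2$, asynchronous communication permits local stabilization with a dwell time precisely when $p<6$. From order six onward, it reduces the worst-case excursion of periodic sampling by at most a constant factor.

Two questions remain open. For several constraints, we proved impossibility for $p\ge8$, but we do not know whether this exponent is sharp. Also, our stabilizing schedules use the costs, the optimum and exact timing. We do not know whether a decentralized trigger can reach the whole range $p<6$. Implementations that change \eqref{eq.dyn}, for instance by broadcasting extrapolated values or evaluating gradients at current states, are outside the scope of the lower bound.

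\appendix
\section{Proofs of Lemmas~\ref{lem.steer}, \ref{lem.aug} and~\ref{lem.periodic}}

\begin{proof}[Proof of Lemma~\ref{lem.steer}]
Put $h=K\rho^{p-2}$. Divide all states and $\xi$ by $\rho$, and replace $\phi(y)$ by $\phi(\rho y)/\rho$. Then \eqref{eq.avg} is unchanged, and initially $r^2+\nu^2=1$. Moreover, $0\le\phi_i'(u)\le h|u|^{p-2}$, and $y^\top\phi(y)\ge\omega h\|y\|^p$ for $\|y\|\le1/c_L$. For a small $\gamma>0$, set
\[
b=\big(\gamma\min\{1,h/\tau\}\big)^{1/4},\qquad N=\lfloor1/(2\tau)\rfloor\ge1/(4\tau).
\]
In this proof, constants in $O(\cdot)$ and $\asymp$ depend only on $n$. Constants in $O_L(\cdot)$ may also depend on $p,\kappa,L$. The symbol $o(1)$ denotes a quantity that is made arbitrarily small, uniformly in all other data, by choosing first $\gamma$ and then $c_L$ small in terms of $n,p,\kappa,L$. Thus
\begin{equation}\label{eq.scales}
b=o(1),\qquad h/b^2\le\sqrt{h/\gamma}=o(1),\qquad b^4/(Nh)\le4\gamma=o(1).
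\end{equation}
Every held vector $\tilde y$ produced below has norm at most $L+O(1)$. Hence $\phi(\tilde y)=O_L(h)=o(b^2)$, and $s$ changes by $o(1)$ over any time interval of length $O(b^{-2})$.

\smallskip
\emph{Proof of Claim 1.} A synchronous step of length $1$ multiplies the complex number $r+\mathrm i\nu$ by $1+\mathrm i$, up to an error $o(1)$. After at most seven such steps, its argument is within $o(1)$ of $[-3\pi/8,-\pi/8]$. Now hold until $\nu=b$, and synchronize. In terms of the values at the start of this hold, it lasts $|\nu|/r+o(1)\in[1/3,3]$, and the final value of $r$ is
\[
r_0=(r^2+\nu^2)/r+o(1)\in[1/2,30].
\]

The vectors $y-nr_0\mathbf e_1$ and $y-nr_0\mathbf e_2$ have zero sum, and their distance is at least $1$. After relabeling, we may assume that $w=y-nr_0\mathbf e_1$ has $\|w\|\ge1/2$. Put $g=P\phi(w)$. Then
\begin{equation}\label{eq.g}
\|g\|\ge w^\top\phi(w)/\|w\|\ge\omega2^{1-p}h .
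\end{equation}
Since $g$ has zero sum, some $j\ne1$ has $|g_j|\ge\|g\|/(2n)$. Relabel so that $j=2$.

Agents $2,\dots,n$ now hold the values $w_2,\dots,w_n$ and stay silent. Put $u=y_1-w_1$, $\tilde u=\tilde y_1-w_1$ and $a=w-s$. Then
\begin{equation}\label{eq.plane}
\dot u=-\tilde\nu-\phi_1(\tilde y_1),\qquad \dot\nu=\tilde u/n,\qquad y_i-w_i=r-a_i .
\end{equation}
At present $u=\tilde u=nr_0$, $\nu=\tilde\nu=b$ and $a=r_0(\one-n\mathbf e_1)$. Hold until $u=b$, and let agent $1$ broadcast. This takes time $(nr_0+o(1))/b$. Afterwards,
\[
u=\tilde u=\tilde\nu=b,\qquad b\nu=nr_0^2+o(1),\qquad a=r_0(\one-n\mathbf e_1)+o(1).
\]

\smallskip
\emph{Proof of Claim 2.} Consider the grid $\{jb/N: j=-N,\dots,N\}$. Let agent $1$ broadcast whenever $u$ reaches a grid point other than $\tilde u$. Let the virtual agent do the same with $\nu$. Both speeds in \eqref{eq.plane} are at most $2b$, so successive broadcasts of either agent are at least $1/(2N)\ge\tau$ apart.

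Let $\sat$ be the projection onto $[-b,b]$. The rule ensures that $|\tilde u-\sat u|\le b/N$, and that $\tilde u=\sat u$ when $|u|\ge b$. The same holds for $\nu$. Define
\[
H(x)=\int_0^x\sat v\,dv=b|x|+O(b^2),\qquad E=H(u)/n+H(\nu).
\]
Initially $E=nr_0^2+o(1)$. By \eqref{eq.plane},
\begin{equation}\label{eq.E}
n\dot E=(\sat u)(\sat\nu-\tilde\nu)+(\sat\nu)(\tilde u-\sat u)-(\sat u)\,\phi_1(\tilde y_1).
\end{equation}
The first two terms vanish outside the strips $|u|<b$ and $|\nu|<b$, and each is at most $b^2/N$ in absolute value.

As long as $E\in[nr_0^2/2,\,2nr_0^2]$, we have $|u|+|\nu|\asymp1/b$. When $|\nu|\ge b$, we have $\dot u=-(1+o(1))\,b\operatorname{sgn}\nu$. When $|u|\ge b$, we have $\dot\nu=(b/n)\operatorname{sgn}u$. Hence $(u,\nu)$ circles the origin counterclockwise. It crosses a strip in time $O(1)$ and reaches the next strip after a time $\asymp b^{-2}$. In the first $t$ time units, it therefore spends time $O(1+b^2t)$ in the strips. By \eqref{eq.E}, the change in $E$ is at most
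\[
O(b^2/N)(1+b^2t)+O_L(bh)\,t .
\]
By \eqref{eq.scales}, this is $o(1)$ for $t=O_L(1/h)$. By continuity, $E$ stays in the stated interval, and $E=nr_0^2+o(1)$ throughout any such period.

During this motion $\|\tilde y-w\|\le b$. By \eqref{eq.g},
\[
\dot a=P\phi(\tilde y)=g+O_L(hb)=g+o(\|g\|).
\]
Put $D=4nr_0$. Since $|g_2|\ge\|g\|/(2n)$, the quantity $|a_2|$ reaches $D$ within time $8nD/\|g\|=O_L(1/h)$. Up to that time, $a$ and $s$ move by at most $16nD=O(1)$. We may assume that $a_2=D$, since the other case follows by reversing all signs in the rest of the proof.

Continue until $r=u+a_1$ next decreases through the value $D$, and switch off the grid rule. This takes time $O(b^{-2})=o(1/h)$. At that moment $u=O(1)$, so $|\nu|\asymp1/b$. Since $r$ is decreasing, $\nu$ is positive. We have reached a configuration with
\[
r=D,\qquad a_2=D+o(1),\qquad \tilde\nu=b,\qquad |\tilde u|\le b,\qquad b\nu=nr_0^2+o(1).
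\]

\smallskip
\emph{Proof of Claim 3.} Fix $x\in[0,D/2]$. Let agent $2$ broadcast when $r=x$, and allow no other broadcast until $r=0$. Throughout, $\dot r=-(1+o(1))b$. Before the broadcast, $|\dot\nu|\le b$, so $b\nu$ changes by $o(1)$. By \eqref{eq.plane}, the broadcast changes $\tilde y_2$ by $x-a_2$. Afterwards $\dot\nu=(x-D)/n+o(1)$, for a time $(x+o(1))/b$. When $r=0$, we have $y=s$, and therefore
\[
F(x):=b\big(\nu+\bar\phi(y)-\xi\big)=nr_0^2-\frac{x(D-x)}{n}+o(1)
\]
uniformly in $x$.

The function $F$ is continuous, because the broadcast time and the subsequent velocity depend continuously on $x$, and $\dot r$ stays away from zero. Moreover,
\[
F(0)=nr_0^2+o(1)>0,\qquad F(D/2)=-3nr_0^2+o(1)<0 .
\]
Choose a zero $x$ of $F$. It satisfies $x\asymp1$, so the last hold lasts at least one time unit. Synchronizing at its end respects the dwell time and gives $r=0$ and $\nu+\bar\phi(y)=\xi$.

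The total displacement of $s$ is $O(1)$, which gives a constant $B$ depending only on $n$. Throughout the construction, $|r|+|\nu|=O(1/b)$ and $\|s\|\le L+O(1)$. In the original units, $\|z\|=O_L(\rho/b)$, and $\rho/b=\gamma^{-1/4}R(\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.aug}]
Let $z$ and $z^+=z+\Delta z$ be consecutive samples. Put
\[
S=\begin{bmatrix}I&\tau C^\top\\ \tau C&I\end{bmatrix},\qquad
\psi(y)=\phi(y)+(1-2\tau)C^\top Cy .
\]
The sampled augmented dynamics can be written as
\[
S\Delta z=\tau\big(-\psi(y)-C^\top\mu^+,\ Cy^+\big).
\]
The map $\psi$ is the gradient of a convex function, vanishes at $0$, and has Lipschitz constant $M=\bar M+1-2\tau$. Thus $y^\top\psi(y)\ge\|\psi(y)\|^2/M$. Writing $\|z\|_S^2=z^\top Sz$, we obtain
\[
\|z^+\|_S^2-\|z\|_S^2+\|\Delta z\|_S^2=-2\tau\,\psi(y)^\top(y+\Delta y)\le\tfrac12\tau M\|\Delta y\|^2 .
\]
On the other hand,
\[
\|\Delta z\|_S^2\ge\|\Delta\mu+\tau C\Delta y\|^2+(1-\tau^2)\|\Delta y\|^2,
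\]
and $1-\tau^2-\tau M/2=1-\tau(\bar M+1)/2>0$. So $\|z\|_S^2$ decreases at each step by at least a fixed multiple of $\|\Delta z\|^2$. The samples are bounded and $\Delta z\to0$. Every limit point is therefore an equilibrium, and hence equals $0$. The overshoot bound follows because the eigenvalues of $S$ lie in $[1/2,3/2]$ and $z(t)$ is affine between samples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.periodic}]
For a large constant $A\ge1$, define $h$ and $\delta$ by $h=K\delta^{p-2}=A\tau$. Once $A$ is fixed, take $c$ so small that $\tau\le1/2$, $2\delta\le1$ and $2^{p-2}h\le1$. Let $X(z)=(-\phi(y)-C^\top\mu,\ Cy)$. For $\|z\|\le2\delta$, we then have $\|\phi(y)\|\le\|y\|$ and $\|X(z)\|\le2\|z\|$.

For $0<\alpha\le1$, the function $U=\|z\|^2+\alpha h\,\mu Cy$ lies between $\|z\|^2/2$ and $3\|z\|^2/2$. By \eqref{eq.phi}, for $\|z\|\le2\delta$,
\[
\nabla U^\top X\le-2\omega K\|y\|^p+\alpha h\big(2\|y\|^2-\mu^2/2\big).
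\]
Suppose that $\delta/2\le\|z\|\le2\delta$. If $\|y\|\le|\mu|/4$, the second term is at most a negative constant times $\alpha h\delta^2$. Otherwise $\|y\|\ge\delta/9$, and the first term dominates for small $\alpha$. Hence, for a suitable $\alpha$, we have $\nabla U^\top X\le-c_1h\delta^2$, where $c_1>0$ depends only on $n,p,\kappa$.

One sampling step from such a point changes $U$ by at most $-c_1A\tau^2\delta^2+24\tau^2\delta^2$, which is negative for large $A$. If instead $\|z\|\le\delta/2$, the next sample has norm at most $\delta$. The set $\{U\le2\delta^2\}$ is therefore invariant under the sampling map. It contains $z(0)$ and lies in the ball of radius $2\delta$. Since $z(t)$ is affine between samples, $\|z(t)\|\le2\delta=2(A\tau/K)^{1/(p-2)}$ for all $t$.
\end{proof}

\end{document}
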